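# Privacy Limits of Arbitrary Bipartite Networks under Noisy Fixed-Order Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker holds a scan of a bipartite network of $m$ users and $n$ groups, and identifies an anonymous victim by querying her group memberships. We study attacks that fix their list of queries in advance, on arbitrary networks. Known efficient methods for choosing the list lose a factor of order at least $\log m$ in their guarantees. We show that noise removes this loss.

Assume independent errors with known statistics, and two-sided noise of odds ratio at most $\Lambda$, either in the scan or, for an exact scan, in the responses. For every network, victim distribution and budget $b$, a randomized polynomial-time algorithm selects $O(\delta^{-4}(1+\log\Lambda))\,b$ queries on average. Its error probability is at most $1+\delta$ times that of the best $b$ queries, plus an inverse-polynomial term. The factor does not depend on the network, and its order $\log\Lambda$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

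For exact scans and uniform victims, we obtain a constant factor against all fixed-order attacks with sequential stopping, with the same slack in the error. For binary symmetric noise of rate $q$, an average of $b/(4q(1-q))$ queries matches the optimal equivocation up to an inverse-polynomial term.

## I. Introduction

A few group memberships often suffice to identify a user of a social network. Wondracek et al. [1] turned this into a practical attack. A website crawls the public member lists, probes a visitor's browser history for a prepared list of groups, and matches the responses against the crawl. The number of probes needed measures how well the network protects its users.

Shirani, Garg and Erkip [2], [3] formalized this as active bipartite network deanonymization (ABND) and introduced the information threshold strategy (ITS). The ITS queries the groups in a fixed order and stops when the evidence for one user crosses a threshold. Shariatnasab, Shirani and Erkip [4] bounded its cost on preferential attachment and stochastic block networks with scan and query noise. Shariatnasab, Shirani and Anwar [5] treated power-law networks, querying the largest groups first.

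The question motivating [4] is which groups should be queried, how many, and in what order. These works address it for particular random networks and particular orders. An actual network need not fit any such model, and its large groups may be nearly redundant. Real-world networks are listed as a future direction in [4].

For an arbitrary network, the question is a covering problem. Without noise or errors it is the test cover problem, which is hard to approximate below a logarithmic factor [6]. The closest guarantees with noise that we know of are also logarithmic.

- Gan, Jia and Li [7] study fixed orders with sequential stopping. Their factor is of order at least $\log m$ for worst-case error, and at least $\log^2m$ for average error under a uniform prior. They do not relax the error constraint.
- Jia, Navidi, Nagarajan and Ravi [8] give logarithmic guarantees for persistent noise when zero error is attainable.
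- The greedy rule of Krause and Guestrin [9] comes within $\eta$ of the information of the best $b$ queries using $O(b\log(H(M)/\eta))$ queries, where $M$ is the victim's index.

Guarantees for fully adaptive querying also grow with $m$ [10], [11]. Fractional allocations of queries go back to Chernoff [12], whose analysis fixes the hypotheses and lets the error tend to zero.

In this work we show that, under two-sided noise of odds ratio at most $\Lambda$, the dependence on $m$ disappears. Our contributions are as follows.

- We bound the optimal error probability above and below by one explicit function of the pairwise distances between users (Proposition 1).
- We give an efficient batch attack that is within a constant factor of the best batch, for every network and victim distribution, with a $1+\delta$ slack in the error (Theorem 1). This covers scan errors, which repeated queries cannot remove.
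- For exact scans and uniform victims, we construct a query order and thresholds that are within a constant factor of the best fixed-order attack, at every error level and with the same slack (Theorem 2).
- For binary symmetric noise and the equivocation criterion, we obtain the factor $1/(4q(1-q))$ (Theorem 3).
- We show that the order $\log\Lambda$ in Theorem 1 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 4).

We make no claim against attacks that choose their queries using earlier responses.

Section II gives the notation and Section III the model. Section IV studies the error probability. Section V presents the attacks, Section VI shows that noise is necessary, and Section VII concludes.

## II. Notation

We write $[m]=\{1,\dots,m\}$, and logarithms are natural. The Kullback–Leibler divergence is $D(P\|P')$, and $h(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. Throughout,
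$$L\triangleq4+2\log\Lambda .$$

We use two standard facts. If $P\le\Lambda P'$ pointwise, then [17]
$$D(P\|P')\le L\,h(P,P'). \tag{1}$$
This follows from $t\log t-t+1\le(2+\log\Lambda)(\sqrt t-1)^2$ for $0\le t\le\Lambda$. Next, if $P(\mathcal A)\ge a>0$, then data processing gives
$$P'(\mathcal A)\ge\exp\Big(-\frac{D(P\|P')+\log2}{a}\Big). \tag{2}$$

Running times count arithmetic operations. For rational inputs polynomial precision suffices, since posteriors are then rational and rounding in the gradient steps only adds to the accuracy parameter $\eta$.

## III. Problem Formulation

### A. The Scanned Graph and Query Responses

We follow the two-phase scenario of [4], but condition on the scanned graph.

**Definition 1 (Instance).** An instance consists of a scanned graph $F\in\{0,1\}^{m\times n}$, a victim distribution $\pi$ with positive entries, probabilities $p_{k,j}$, and a binary channel $W$. All are known to the attacker. The victim is $M\sim\pi$. Given $M=k$, her true memberships $R_1,\dots,R_n$ are independent, with $P(R_j=1)=p_{k,j}$. Each query to group $j$ returns a fresh output of $W$ with input $R_j$.

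**Definition 2 ($\Lambda$-Noisy Instance).** Let $\Lambda\ge1$. An instance is $\Lambda$-noisy if one of the following holds.

- **(S) Noisy scan.** All $p_{k,j}$ lie in $(0,1)$, and $p_{k,j}(1-p_{i,j})\le\Lambda\,p_{i,j}(1-p_{k,j})$ for all $i,k,j$. The channel $W$ is arbitrary and may be noiseless.
- **(E) Exact scan.** We have $p_{k,j}=F_{k,j}$, the entries of $W$ are positive, and $1<\frac{W(1|1)W(0|0)}{W(1|0)W(0|1)}\le\Lambda$.

Note that two Bernoulli laws whose odds ratio lies in $[1/\Lambda,\Lambda]$ have likelihood ratio at most $\Lambda$.

**Example 1.** An exact scan with binary symmetric query noise of rate $q\in(0,\frac12)$ satisfies (E) with $\Lambda=((1-q)/q)^2$, however the network was generated.

Alternatively, let the true edges be independent, with probability $\rho_j\in(0,1)$ in group $j$. Let each user be scanned through a binary symmetric channel with a known, user-dependent rate in $[q,\frac12]$. Bayes' rule gives (S) with the same $\Lambda$, however sparse the network is.

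**Remark 1.** For a budget of $b$ queries, case (E) embeds in case (S). Replace each group $j$ by $b$ copies with $p_{k,j}=W(1|F_{k,j})$, and make the queries noiseless. Reading $r$ copies is the same experiment as querying the original group $r$ times.

### B. Attack Strategies

**Definition 3 (Batch and Fixed-Order Attacks).** A *batch* queries each group $j$ a prescribed number $N_j$ of times and then names a user. Its size is $\sum_jN_j$. A *fixed-order attack* follows a prescribed sequence of queries, and uses the responses only to decide when to stop and whom to name.

We write $\overline Q$ for the expected number of queries and $P_e$ for the error probability. For a randomized attack, both averages include the attacker's coins. The least error probability of a deterministic batch of size at most $b$ is denoted by $P_b^*$.

The attacks analyzed in [4], [5] are fixed-order attacks.

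## IV. Pairwise Structure of the Error Probability

### A. A Two-Sided Bound

**Definition 4 (Confusion Functional).** Let $w$ be a distribution on $[m]$. Write $i\prec k$ if $w_i>w_k$, or if $w_i=w_k$ and $i<k$. For a nonnegative matrix $d$, set
$$U_w(d)\triangleq\sum_k\min\Big\{w_k,\ \sum_{i\prec k}w_ie^{-d(k,i)}\Big\}.$$

The function $U_w$ is nonincreasing in $d$. A user is charged only for rivals that precede her, so two indistinguishable users are charged one error between them.

**Proposition 1 (Pairwise Distances Determine the Error).** Let $M\sim w$, and let an observation with finitely many values have law $P_k$ given $M=k$. Let $P_e$ be the error of the maximum a posteriori (MAP) rule. Put $B(k,i)=-\log(1-h(P_k,P_i))$ and $D(k,i)=D(P_k\|P_i)$. For every $\alpha\in(0,\frac12]$,
$$\frac{1-\alpha}{1+\alpha}\,U_w(\alpha^{-3}D)\ \le\ P_e\ \le\ U_w(B).$$

*Proof.* Appendix A.

Kolchinsky and Tracey [13] bound the entropy of a mixture using the same two pairwise divergences. Proposition 1 gives such bounds for the error probability, with leading factors close to one.

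**Remark 2 (An Explicit Privacy Limit).** In case (E), let $h_W=h(W(\cdot|0),W(\cdot|1))$, and define
$$\Delta_x(k,i)=\sum_jx_j|F_{k,j}-F_{i,j}|,\qquad V(\epsilon)=\inf\Big\{\sum_jx_j:\ x\ge0,\ U_\pi(\Delta_x)\le\epsilon\Big\}.$$
By (1) and Proposition 1, every deterministic batch with error at most $\epsilon$ has size at least
$$\frac{\alpha^3}{Lh_W}\,V\Big(\frac{1+\alpha}{1-\alpha}\,\epsilon\Big).$$
Conversely, querying each group $j$ a Poisson$(x_j/h_W)$ number of times gives $B=\Delta_x$. So error $\epsilon$ is attained with $V(\epsilon)/h_W$ queries on average, whenever $V(\epsilon)$ is finite.

### B. Affine Minorants

The truncation in $U_w$ makes it nonconvex. The next proposition shows that the nonconvexity can be absorbed by a constant rescaling of the distances.

**Proposition 2 (Affine Minorant).** Let $\Phi(d)=\sum_ia_ie^{-d_i}$ be a nonempty finite sum with $a_i>0$. Let $g\ge0$ be nondecreasing and let $\alpha\in(0,1)$. For $d^\circ\ge0$, put $\nu_i=a_ie^{-d_i^\circ}/\Phi(d^\circ)$ and
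$$\ell(d)=g(\Phi(d^\circ))\Big(1-\frac{\langle\nu,d\rangle}{\langle\nu,d^\circ\rangle+\alpha}\Big).$$
Then $\ell(d)\le g(e^\alpha\Phi(d))$ for all $d\ge0$. Moreover,
$$\ell(\alpha d^\circ)\ge(1-\alpha)\,g(\Phi(d^\circ)),\qquad\|\nabla\ell\|_1\le g(\Phi(d^\circ))/\alpha .$$

We combine such minorants by online gradient descent [16].

**Proposition 3 (Optimization from Minorants).** Let $\mathcal K=\{x\in\mathbb R_+^N:\langle c,x\rangle\le b\}$, where every $c_i\ge1$. For each $x\in\mathcal K$, let $\ell_x$ be a random affine function whose gradient can be sampled and has entries in $[-G,G]$. From $\lceil N(bG/\eta)^2\rceil$ samples one can compute a random $X\in\mathcal K$ such that, for every $x^*\in\mathcal K$,
$$\mathbb E\,\ell_X(X)\le\sup_{x\in\mathcal K}\mathbb E\,\ell_x(x^*)+\eta .$$

*Proofs.* Appendix B.

## V. Near-Optimal Deanonymization

### A. Batch Attacks

In case (S), a small optimal batch cannot be strengthened at will by repetition, because the scan errors persist. Our attack therefore keeps a fractional batch and splits it in two. Queries of large weight are always made, and their responses are treated exactly through the posterior. The others are sampled independently and analyzed through $U_w$. This split is modeled on the knapsack-cover method for integer programs [14], [15].

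**Theorem 1.** Consider any $\Lambda$-noisy instance, $b\in\mathbb N$ and $\delta,\eta\in(0,1]$. A randomized algorithm, running in time polynomial in $m,n,b,L,1/\delta$ and $1/\eta$, outputs a batch attack with
$$\overline Q\le(8/\delta)^4L\,b,\qquad P_e\le(1+\delta)P_b^*+\eta .$$

*Proof.* Appendix C.

**Remark 3.** If a deterministic fixed-order attack has $\overline Q\le Q$ and $P_e\le\epsilon$, then $P^*_{\lceil Q/\delta\rceil}\le\epsilon+\delta$ by Markov's inequality. So, up to an additive $O(\delta)$ in the error, Theorem 1 is within a constant factor of every such attack on every $\Lambda$-noisy instance.

**Remark 4 (Hidden Privacy Settings).** Suppose the victim has a hidden state $\gamma$ in a finite set $\Gamma$, with a known positive prior on pairs $(k,\gamma)$. Suppose the membership probabilities depend on the pair and satisfy (S) across all pairs. Then Theorem 1 holds with $1+\delta$ replaced by $(1+\delta)(|\Gamma|+1)$, in time also polynomial in $|\Gamma|$. The changes are given at the end of Appendix C. A factor $|\Gamma|$ also appears in [4, Theorem 3].

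### B. Fixed-Order Attacks with Sequential Stopping

When $\epsilon$ is small, stopping early can save much more than a constant factor, and an additive loss in the error is too costly. The next attack proceeds in stages of doubling length. Like the ITS, it stops when one user is sufficiently likely, but it lowers its threshold from stage to stage.

**Theorem 2.** Consider an instance satisfying (E) with $\pi$ uniform. Let $Q\ge1$ and $\epsilon,\delta\in(0,1]$ be given, and suppose some deterministic fixed-order attack has $\overline Q\le Q$ and $P_e\le\epsilon$. A randomized algorithm, running in time polynomial in $m,n,Q,L,1/\epsilon$ and $1/\delta$, outputs a fixed-order attack with
$$\overline Q\le c\,\delta^{-5}L\,Q,\qquad P_e\le(1+\delta)\epsilon ,$$
where $c$ is an absolute constant.

*Proof.* Appendix D.

### C. Equivocation under Symmetric Noise

The constants above are large. A small constant is possible when privacy is measured by equivocation. Let $H_b^*$ be the least value of $H(M\mid\text{responses})$ over batches of size at most $b$.

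**Theorem 3.** Let $F$ and $\pi$ be arbitrary, $q\in(0,\frac12)$ and $\eta>0$. Suppose a query to group $j$ returns $F_{M,j}$ flipped with probability $q$. The flips are independent, and are drawn either once per query or once per group. A randomized algorithm, running in time polynomial in $m,n,b,1/q$ and $1/\eta$, outputs a batch with
$$\overline Q\le\frac{b}{4q(1-q)},\qquad H(M\mid\text{batch, responses})\le H_b^*+\eta .$$

*Proof.* Appendix E.

The factor tends to one as $q\to\frac12$. At $q=0.3$, the largest noise rate simulated in [4], it is below $1.2$.

## VI. Necessity of Noise

**Theorem 4.** Fix $\epsilon\in(0,\frac12)$, a rational $q\in(0,\frac12)$, and $C>0$. Consider exactly scanned networks with a uniform victim and binary symmetric query noise of rate $q$. Suppose a randomized polynomial-time algorithm, given such a network and any $b$ with $P_b^*\le\epsilon$, outputs a batch attack with $\overline Q\le Cb$ and $P_e\le\frac12$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$,
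$$C\ge\frac1{24}\log\frac{\epsilon}{24q}.$$
Under the same assumption, no constant $C$ is achievable for $q=0$.

*Proof.* Appendix F.

Here $\log\Lambda=2\log\frac{1-q}{q}$, and Remark 1 carries the bound over to case (S). Thus, for fixed $\epsilon$ and $\delta$ with $(1+\delta)\epsilon<\frac12$, the best factor achievable in polynomial time is $\Theta(\log\Lambda)$ as $\Lambda$ grows, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VII. Conclusions and Future Work

Under independent two-sided noise, a batch attack within a constant factor of optimal can be computed from the scanned graph, with a small slack in the error. Noise makes each query less informative, but it also limits the protection that users gain from the computational difficulty of choosing the queries.

Three questions are left open here: i) scans with one-sided errors, which Definition 2 excludes; ii) versions of Theorem 2 for noisy scans or nonuniform victims; and iii) the best dependence on $\delta$.

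## Appendix A: Proof of Proposition 1

Relabel the users so that $\prec$ is the usual order. For an observation $y$, put $z_k=w_kP_k(y)$, $\mu_k=\max_{i\le k}z_i$ and $S_k=\sum_{i\le k}z_i$, with $\mu_0=S_0=0$. Then $P_e=\sum_y(S_m-\mu_m)$.

*Upper bound.* Since $z_k-\min\{z_k,\mu_{k-1}\}=\mu_k-\mu_{k-1}$, we have
$$S_m-\mu_m=\sum_k\min\{z_k,\mu_{k-1}\}.$$
Summed over $y$, the $k$th term is at most $w_k$. It is also at most $\sum_{i<k}\sum_y\sqrt{z_kz_i}\le\sum_{i<k}w_ie^{-B(k,i)}$. This gives $P_e\le U_w(B)$.

*Lower bound.* Define
$$v_k=\min\{z_k,\max\{\mu_{k-1},\alpha S_{k-1}\}\},\qquad e_k=\sum_yv_k .$$
Fix $y$, let $k^*$ maximize $z_k$, and set $\xi=\alpha(S_m-\mu_m)$. For $k\le k^*$ we have $\alpha S_{k-1}\le\xi$, and therefore
$$z_k-v_k\ge\big(z_k-\max\{\mu_{k-1},\xi\}\big)^+=\max\{\mu_k,\xi\}-\max\{\mu_{k-1},\xi\}.$$
Over $k\le k^*$ these terms sum to at least $\mu_m-\xi$. Also $z_k\ge v_k$ for $k>k^*$. Hence $\sum_kv_k\le(1+\alpha)(S_m-\mu_m)$, and so $\sum_ke_k\le(1+\alpha)P_e$.

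It remains to show that, for each $k$,
$$e_k\ge(1-\alpha)\min\Big\{w_k,\sum_{i<k}w_ie^{-D(k,i)/\alpha^3}\Big\}. \tag{3}$$
We may assume $e_k<(1-\alpha)w_k$. For $i<k$ we have $e_k\ge w_k\sum_y\min\{P_k(y),P_i(y)\}$. So $P_k$ and $P_i$ have total variation distance greater than $\alpha$, and Pinsker's inequality gives $D(k,i)\ge2\alpha^2$.

Let $\mathcal A=\{y:z_k>\alpha S_{k-1}\}$. Then
$$e_k\ge\sum_y\min\{z_k,\alpha S_{k-1}\}=w_kP_k(\mathcal A^c)+\alpha\sum_{i<k}w_iP_i(\mathcal A). \tag{4}$$
In particular $P_k(\mathcal A)>\alpha$. By (2) and $\alpha\log\frac1\alpha\le\frac1e$,
$$\log\frac1{\alpha P_i(\mathcal A)}\le\frac{D(k,i)+\log2+1/e}{\alpha}\le\frac{(\alpha^2+0.54)\,D(k,i)}{\alpha^3}\le\frac{D(k,i)}{\alpha^3}.$$
Substituting this in (4) proves (3). ∎

## Appendix B: Proofs of Propositions 2 and 3

*Proposition 2.* If $\langle\nu,d\rangle\ge\langle\nu,d^\circ\rangle+\alpha$, then $\ell(d)\le0$. Otherwise, Jensen's inequality gives
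$$\Phi(d)=\Phi(d^\circ)\sum_i\nu_ie^{d_i^\circ-d_i}\ge e^{-\alpha}\Phi(d^\circ),$$
so $\ell(d)\le g(\Phi(d^\circ))\le g(e^\alpha\Phi(d))$. The other two claims follow directly from the formula for $\ell$. ∎

*Proposition 3.* Let $I=\lceil N(bG/\eta)^2\rceil$, $\beta=b/(G\sqrt{NI})$ and $x_1=0$. At step $t$, draw a fresh copy $\ell_t$ of $\ell_{x_t}$. Let $x_{t+1}$ be the Euclidean projection of $x_t-\beta\nabla\ell_t$ onto $\mathcal K$. Then
$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2\beta\big(\ell_t(x_t)-\ell_t(x^*)\big)+\beta^2NG^2 .$$
Summing over $t$ and using $\|x^*\|\le b$ gives
$$\frac1I\sum_{t=1}^I\big(\ell_t(x_t)-\ell_t(x^*)\big)\le bG\sqrt{N/I}\le\eta .$$
Let $X=x_t$ for a uniformly random $t\in[I]$, and take expectations. ∎

## Appendix C: Proof of Theorem 1

By Remark 1 we may assume (S). Put $\alpha=\delta/8$ and $A=L\alpha^{-4}$. We use variables $x_{j,r}$ for $j\in[n]$ and $r\in[b]$, and the set
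$$\mathcal K=\Big\{x\ge0:\sum_{j,r}r\,x_{j,r}\le b\Big\}.$$
Encode an optimal batch $(N_j^*)$ by $x^*_{j,r}=\mathbb 1\{r=N_j^*\}$, so that $x^*\in\mathcal K$.

*Rounding.* Fix $x\in\mathcal K$. Let $\bar r_j$ be the largest $r$ with $A\sum_{r'\ge r}x_{j,r'}\ge1$, or $0$ if there is none. Independently for each $j$, set $N_j=r$ with probability $Ax_{j,r}$ for $r>\bar r_j$, and set $N_j=\bar r_j$ otherwise. The maximality of $\bar r_j$ makes this a valid distribution. If $\bar r_j\ge1$, then $P(N_j=\bar r_j)\le Ax_{j,\bar r_j}$. Hence the expected size of the batch is at most $Ab$.

*Conditioning.* Let $Y^\circ$ consist of the first $\bar r_j$ responses of each group $j$. Condition on $Y^\circ=y$, and let $w$ be the posterior of $M$. Its entries are positive by (S).

Given $M=k$ and $y$, the groups remain independent. The odds of $R_j$ have been multiplied by a factor that does not depend on $k$, or else $y$ determines $R_j$. So the conditional laws of $R_j$ under any two users still have likelihood ratio at most $\Lambda$.

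The same bound then holds for the conditional laws $P_k^{j,r}$ of responses $\bar r_j+1,\dots,r$ of group $j$. Define a matrix, linear in $x'\in\mathcal K$, by
$$d_{x'}(k,i)=\sum_j\sum_{r>\bar r_j}x'_{j,r}\,h(P_k^{j,r},P_i^{j,r}).$$
Its coefficients are computable in polynomial time, because the number of positive responses in a group is a sufficient statistic.

*The rounded batch.* Beyond $y$, the attacker observes the counts $N_j$ and the additional responses. The Bhattacharyya coefficient of this observation between users $k$ and $i$ is
$$\prod_j\Big(1-A\sum_{r>\bar r_j}x_{j,r}\,h(P_k^{j,r},P_i^{j,r})\Big)\le e^{-Ad_x(k,i)} .$$
By Proposition 1, the MAP error of the rounded batch satisfies
$$P_e(x)\le\mathbb E_y\,U_w(Ad_x). \tag{5}$$

*The optimal batch.* Now query each group $\max\{\bar r_j,N_j^*\}$ times. The MAP error of this experiment is at most $P_b^*$. Given $y$, its additional responses have divergence at most $Ld_{x^*}(k,i)$, by (1) and independence. Since $\alpha A=L\alpha^{-3}$, Proposition 1 gives
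$$\mathbb E_y\,U_w(\alpha Ad_{x^*})\le\frac{1+\alpha}{1-\alpha}P_b^* . \tag{6}$$
This holds whichever $x$ was used to define the $\bar r_j$.

*Optimization.* Given $x$, simulate $y$. For each $k$ that has a predecessor under $w$, apply Proposition 2 with the weights $(w_i)_{i\prec k}$, the function $g=\min\{w_k,\cdot\}$ and the point $d^\circ=Ad_x(k,\cdot)$. Call the result $\ell^{(k)}$, and set
$$\ell_x(x')=\sum_k\ell^{(k)}\big(\alpha Ad_{x'}(k,\cdot)\big).$$
This function is affine in $x'$, and its gradient entries have absolute value at most $A$. Moreover,
$$\ell_x(x)\ge(1-\alpha)U_w(Ad_x),\qquad\ell_x(x^*)\le e^\alpha U_w(\alpha Ad_{x^*}).$$
Run Proposition 3 with accuracy $\eta/2$ and round its output. By (5) and (6),
$$P_e\le\frac{e^\alpha(1+\alpha)}{(1-\alpha)^2}P_b^*+\eta .$$
Since $\alpha\le\frac18$, the coefficient is at most $(1-\alpha)^{-4}\le1+8\alpha=1+\delta$. ∎

*Changes for Remark 4.* Treat the pairs $a=(k,\gamma)$ as the hypotheses. In $U_w$, sum only over predecessors that belong to a different user. Only Proposition 1 needs rechecking.

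For the upper bound, discard each $a$ whose inner sum is at least $w_a$, and name the user of the most likely remaining pair. The discarded pairs contribute at most their weights to the error. Any two remaining pairs $a'\prec a$ with different users contribute at most $\sum_y\min\{z_a,z_{a'}\}\le w_{a'}e^{-B(a,a')}$. So $P_e\le U_w(B)$.

For the lower bound, let $v_a$ be the minimum of $z_a$ and the sum of $z_{a'}$ over all pairs of other users. Summed over $y$, each of the $|\Gamma|$ pairs of the MAP user contributes at most $P_e$, and all other pairs together contribute at most $P_e$. So $\sum_ae_a\le(|\Gamma|+1)P_e$. The proof of (3) is unchanged. ∎

## Appendix D: Proof of Theorem 2

Assume $m\ge2$. With the notation of Remark 2, put $d_x=h_W\Delta_x$ and
$$\Phi_k(x)=\sum_{i\ne k}e^{-d_x(k,i)} .$$
Let $T$ be the least power of two with $T\ge8Q/(\delta\epsilon)$. Then $8Q\le T\epsilon\le16Q/\delta$. The early stages are labeled $t=1,2,4,\dots,T/2$.

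*The competing attack.* Let $\tau_k$ and $\epsilon_k$ be its expected length and error probability given $M=k$. Let $f_k=\sum_{i\ne k}P(\text{it names }k\mid M=i)$. The averages of these three quantities over $k$ are at most $Q$, $\epsilon$ and $\epsilon$. Set
$$c_k=4\tau_k+4T\epsilon_k+7Tf_k ,$$
so that $\mathbb E\,c_M\le12T\epsilon$.

Let $x_t^*$ count the queries to each group among the first $t$ in its order. Suppose $c_k\le t$. Then $\tau_k\le t/4$ and $\epsilon_k\le\frac14$. So, given $M=k$, the attack names $k$ within $t$ queries with probability at least $\frac12$. By (1) and (2), this event has probability at least $\frac14\exp(-2Ld_{x_t^*}(k,i))$ given $M=i$. Hence
$$c_k\le t\quad\Longrightarrow\quad e^{1/2}\,\Phi_k(2Lx_t^*)\le4e^{1/2}f_k\le t/T. \tag{7}$$

*Designing a stage.* Fix $t$ and let $\mathcal K=\{x\in\mathbb R_+^n:\sum_jx_j\le t\}$. For $x\in\mathcal K$ and each $k$, apply Proposition 2 with unit weights on the users $i\ne k$, with $\alpha=\frac12$, with $g(z)=\mathbb 1\{z>t/T\}$, and with $d^\circ=4Ld_x(k,\cdot)$. Let $\ell_x(x')$ be the average over $k$ of the resulting functions, evaluated at $2Ld_{x'}(k,\cdot)$.

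Its gradient entries have absolute value at most $4L$. By Proposition 2 and (7),
$$\ell_x(x)\ge\tfrac12P\big(\Phi_M(4Lx)>t/T\big),\qquad\ell_x(x_t^*)\le P(c_M>t).$$
Let $X_t$ be the output of Proposition 3 with accuracy $\epsilon$. Call $k$ *served* at stage $t$ if $\Phi_k(4LX_t)\le t/T$. Then
$$P(M\text{ is not served at }t)\le2P(c_M>t)+2\epsilon .$$
Let $s_k$ be the first stage at which $k$ is served, or $T$ if there is none. It is at most one plus the sum of the labels of the stages at which $k$ is not served. Since the powers of two below $c_M$ sum to at most $2c_M$,
$$\mathbb E\,s_M\le1+4\,\mathbb E\,c_M+2T\epsilon\le51T\epsilon. \tag{8}$$

*The attack.* Put $\theta=\delta/204$ and $a=2+\log_2(1/\theta)$. In stage $t$, query each group $j$ an independent Poisson$(4aLX_{t,j})$ number of times. At the end of the stage, stop and name the MAP user if her posterior probability is at least $1-\theta t/T$.

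If no early stage stops, run a final stage, labeled $T$. It is an independent batch from Theorem 1 with budget $T$, slack $\delta/8$ and additive term $\delta\epsilon/8$, decoded on its own. All stages can be drawn in advance, so this is a fixed-order attack. Let $\sigma$ be the label of the last stage used.

*Number of queries.* Condition on the $X_t$ and on $M=k$, and suppose $s=s_k\le T/2$. Let $Z_i$ be the likelihood ratio of user $i$ to user $k$ when all stages up to $s$ are run. Then
$$\sum_{i\ne k}\mathbb E\sqrt{Z_i}\le\Phi_k(4aLX_s)\le\Phi_k(4LX_s)^a\le\theta(s/T)^2 .$$
Continuing past stage $s$ requires $\sum_{i\ne k}Z_i>\theta s/T$, and hence $\sum_{i\ne k}\sqrt{Z_i}>\sqrt{\theta s/T}$. By Markov's inequality this has probability at most $s/T$. With (8), we get
$$\mathbb E\,\sigma\le2\,\mathbb E\,s_M\le102T\epsilon .$$
Given that it is reached, stage $t$ has expected size at most $C't$, where $C'=\max\{4a,(64/\delta)^4\}L$. Therefore $\overline Q\le2C'\,\mathbb E\,\sigma=O(\delta^{-5}LQ)$.

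*Error probability.* The early stops contribute at most $\theta\,\mathbb E\,\sigma/T\le\delta\epsilon/2$. Truncating the competing attack after $T$ queries shows that $P_T^*\le\epsilon+Q/T\le(1+\delta/8)\epsilon$. So the final stage contributes at most $(1+\delta/8)^2\epsilon+\delta\epsilon/8$. The total is at most $(1+\delta)\epsilon$. ∎

## Appendix E: Proof of Theorem 3

By the copying argument of Remark 1, we may assume one flip per group. A batch is then a set of groups. Put
$$A=\frac1{4q(1-q)},\qquad s=\frac{(1-2q)^2}{q(1-q)} .$$

We use the following published fact [18], [19]. Let $\xi$ be a bounded random vector, and let $Z_j=\sqrt{\gamma_j}\,\xi_j+G_j$ with independent standard Gaussians $G_j$. Then $I(\xi;Z)$ is concave in $\gamma\ge0$, and $\partial I/\partial\gamma_j=\frac12\mathbb E\,\mathrm{Var}(\xi_j\mid Z)$.

*Comparing channels.* For a Bernoulli$(p)$ input, let $I_q(p)$ be the mutual information across the binary symmetric channel. Let $J_\gamma(p)$ be the mutual information across the Gaussian channel with parameter $\gamma$. Both vanish at $p=0$ and $p=1$. We compare them through their second derivatives, as in [20].

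For either channel, minus the second derivative in $p$ is the Fisher information of the output about $p$. A direct calculation, followed by the Cramér–Rao inequality for the Gaussian output, gives
$$-I_q''(p)=\frac{s}{1+sp(1-p)}\le-J_s''(p).$$
Thus $J_s-I_q$ is concave, and so
$$I_q\le J_s. \tag{9}$$
Also $-I_q''\ge s/(1+s/4)=s/A$, which gives $I_q(p)\ge sp(1-p)/(2A)$. For $u\ge0$ it follows that
$$J_{su}(p)\le\tfrac12\log\big(1+sup(1-p)\big)\le Au\,I_q(p). \tag{10}$$
When $Au\le1$, the right side is the information from a query made with probability $Au$.

Given any other observations, an independent noisy reading of $F_{M,j}$ lowers the entropy of $M$ by its mutual information at the posterior law of $F_{M,j}$. We may therefore use (9) and (10) to exchange channels one group at a time.

*Optimization.* Let $\mathcal K=\{x\ge0:\sum_jx_j\le b\}$. Round $x\in\mathcal K$ by querying each group independently with probability $\min\{1,Ax_j\}$. The expected size is at most $Ab$.

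Let $\mathcal S=\{j:Ax_j\ge1\}$. Let $H_x(x')$ be the equivocation given the responses in $\mathcal S$ and Gaussian readings of $F_{M,j}$ with parameters $sx_j'$ for $j\notin\mathcal S$. It has three properties.

- It is convex in $x'$, by the cited fact applied conditionally on the responses in $\mathcal S$.
- The equivocation of the rounded batch is at most $H_x(x)$, by (10).
- If $x^*$ is the indicator of an optimal batch, then $H_x(x^*)\le H_b^*$, by (9).

Simulate the observations that define $H_x(x)$. Put $\hat g_j=-\frac s2\mathrm{Var}(F_{M,j}\mid\text{observations})$ for $j\notin\mathcal S$, and $\hat g_j=0$ otherwise. This is an unbiased estimate of the gradient of $H_x$ at $x$, with $|\hat g_j|\le s/8$.

The function $\ell_x(x')=H_x(x)+\langle\hat g,x'-x\rangle$ satisfies $\ell_x(x)=H_x(x)$. By convexity, $\mathbb E\,\ell_x(x^*)\le H_b^*$. Proposition 3 completes the proof. ∎

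## Appendix F: Proof of Theorem 4

For every constant $\beta>0$, set cover on $N$ elements is NP-hard to approximate within $(1-\beta)\log N$ [22]. We use the assumed algorithm to find good partial covers and then iterate, as in [21].

Suppose $24C<\log(\epsilon/(24q))$, and let $\lambda=\lfloor\epsilon/(2q)\rfloor$. Then
$$\lambda q\le\epsilon/2,\qquad24C<\log(\lambda/6).$$
For $q=0$, take any constant $\lambda$ with these two properties. Consider a set cover instance with $N$ elements, where $N$ is large. We may assume its optimum $K$ is known, by trying every value. Let $\mathcal U$ be the set of elements not yet covered.

*The network.* Take $N$ disjoint copies of the set system restricted to $\mathcal U$. The users are all tuples $(e_l,z_l)_{l\in[\lambda]}$, where $e_l$ is an element of one of the copies and $z_l\in\{0,1\}$. There are at most $(2N^2)^\lambda$ users. For each $l$ there are two kinds of groups:

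- for each bit position in the name of $e_l$, the users for whom that bit is $1$;
- for each set $\mathcal S$ of each copy, the users with $e_l\in\mathcal S$ and $z_l=1$.

*A good batch exists.* Query each group of the first kind $O(\log N)$ times. This uses at most $\lambda N$ queries and recovers every $e_l$, except with probability at most $\epsilon/2$.

For each $l$ and each copy, also query once each set of a cover of size at most $K$. Read $z_l$ from the first of these sets that contains $e_l$. This adds error at most $\lambda q\le\epsilon/2$. Hence $P_b^*\le\epsilon$ for $b=2\lambda NK$.

*Extracting a partial cover.* Run the algorithm. Its average success probability is at least $\frac12$, so with probability at least $\frac13$ the batch it outputs succeeds with probability at least $\frac14$. With probability at least $\frac56$ the batch has size at most $6Cb$. Both events hold with probability at least $\frac16$, and we assume they do.

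For a coordinate $l$ and a copy $\kappa$, let $K_{l,\kappa}$ be the number of sets queried. Let $u_{l,\kappa}$ be the fraction of $\mathcal U$ that these sets leave uncovered, and let $u_l$ be its average over $\kappa$.

If $e_l$ is uncovered, then no response depends on $z_l$. So the success probability is at most $\prod_l(1-u_l/2)$, which gives $\sum_lu_l\le2\log4<3$.

The averages of $K_{l,\kappa}$ and $u_{l,\kappa}$ over all pairs are therefore at most $12CK$ and $3/\lambda$. So some pair satisfies both
$$K_{l,\kappa}\le24CK,\qquad u_{l,\kappa}\le6/\lambda .$$
These conditions can be checked, so repetition finds such a pair with high probability.

*Iteration.* After at most $1+\log N/\log(\lambda/6)$ rounds, every element is covered. The total number of sets is at most
$$24CK\Big(1+\frac{\log N}{\log(\lambda/6)}\Big)\le(1-\beta)K\log N$$
for some constant $\beta>0$ and all large $N$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

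## References

[1] G. Wondracek, T. Holz, E. Kirda, and C. Kruegel. A practical attack to de-anonymize social network users. *IEEE Symposium on Security and Privacy*, 2010.

[2] F. Shirani, S. Garg, and E. Erkip. An information theoretic framework for active de-anonymization in social networks based on group memberships. *Allerton Conference*, 2017.

[3] F. Shirani, S. Garg, and E. Erkip. Optimal active social network de-anonymization using information thresholds. *ISIT*, 2018.

[4] M. Shariatnasab, F. Shirani, and E. Erkip. Fundamental privacy limits in bipartite networks under active attacks. arXiv:2106.04766.

[5] M. Shariatnasab, F. Shirani, and Z. Anwar. Privacy limits in power-law bipartite networks under active fingerprinting attacks. arXiv:2202.05895.

[6] K. M. J. De Bontridder et al. Approximation algorithms for the test cover problem. *Mathematical Programming*, 2003.

[7] K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. *NeurIPS*, 2021.

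[8] S. Jia, F. Navidi, V. Nagarajan, and R. Ravi. Optimal decision tree and adaptive submodular ranking with noisy outcomes. arXiv:2312.15357.

[9] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.

[10] Y. Chen, S. H. Hassani, and A. Krause. Near-optimal Bayesian active learning with correlated and noisy tests. arXiv:1605.07334.

[11] R. Li, P. Liang, and S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. arXiv:1906.11385.

[12] H. Chernoff. Sequential design of experiments. *Annals of Mathematical Statistics*, 1959.

[13] A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 2017.

[14] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *SODA*, 2000.

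[15] S. G. Kolliopoulos and N. E. Young. Approximation algorithms for covering/packing integer programs. *Journal of Computer and System Sciences*, 2005.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[17] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 1998.

[18] D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 2005.

[19] M. Payaró and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 2009.

[20] M. van Dijk. On a special class of broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 1997.

[21] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 1998.

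[22] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.
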